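# The Power of Adaptivity in Active Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest saving in labels that adaptive querying can bring is determined for pool-based linear and logistic regression with bounded signals. The parameter and its increments may be confined to arbitrary symmetric convex sets, and the error may be measured in any seminorm. For a fixed parameter in dimension $d$, every adaptive policy can be replaced by one that selects all its queries in advance, uses $O(\sqrt d)$ times as many labels, and loses only a constant factor in risk. Under drift, the label bound grows by the square root of a logarithm. A saving of order $\sqrt d$ occurs at every drift speed, and on some problems almost none of it can be obtained without polynomially many rounds of interaction. For Euclidean drift, adaptivity brings only logarithmic gains, and the label complexity of every pool is given by an explicit convex program. Sampling by the Fisher information ratio can miss this optimum by a factor of nearly $d$.

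## 1 Introduction

A recommendation system that follows the changing tastes of a user must keep asking for ratings, and each rating has a cost. The system can plan its questions ahead, or it can choose each one after seeing the earlier answers. The second option is harder to operate, so it matters how many labels it can save.

We model the change by requiring that the true parameters satisfy
$$\theta_t-\theta_{t-1}\in\mathcal D,\tag{1}$$
where $\mathcal D$ is a symmetric convex set. Bu, Lu and Veeravalli [1] take $\mathcal D$ to be a Euclidean ball of radius $\rho$ and ask for the fewest labels that keep the excess risk below $\varepsilon$ at every step. Their algorithm samples by the Fisher information ratio and requests on the order of $d/\varepsilon$ labels per step, however small $\rho$ is. Other choices of $\mathcal D$ describe changes that are approximately sparse, group-sparse or of low rank.

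Comparing a design with all adaptive policies at a finite budget is difficult for three reasons: 1) a policy can discover the structure of a change and then concentrate on it; 2) its decisions may depend on the labels in an arbitrary way; 3) the usual asymptotic theory discards constraints such as (1), which are what allow old labels to be reused.

Our results are as follows.

- **Upper bound.** On a fixed pool, adaptivity saves at most a factor $O(\sqrt{d(1+\log H)})$, where $H$ is the time the parameter needs to cross its domain (Theorem 1). For a fixed parameter, $H=1$.
- **Matching lower bound.** A saving of order $\sqrt d$ occurs for every $H$ (Theorem 2). For a fixed parameter the largest saving is therefore $\Theta(\sqrt d)$.
- **Rounds.** A saving of $d^{1/2-\alpha}$ remains even against policies with $d^{\beta}$ rounds, for some $\beta=\beta(\alpha)>0$ (Theorem 3).
- **Euclidean drift.** We characterize the label complexity of every pool up to logarithmic factors and attain it without adaptivity (Theorem 4).

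### 1.1 Related Work

In *active maximum likelihood estimation*, Chaudhuri et al. [2] show that two stages attain the optimal leading term as the budget tends to infinity. The algorithm of [1] combines their design with the sample size rule of [3]. Theorem 3 shows that this two-stage principle can fail badly at finite budgets. Zhou, Price and Nguyen [4] treat logistic regression with large logits, where the savings can be exponential. We keep the logits bounded.

In *adaptive sensing*, adaptivity gains at most a logarithmic factor for sparse vectors [5] and more for structured supports [6]. Maiti, Xu and Jamieson [7] study the corresponding question for best-arm identification. We know of no earlier bound of order $o(d)$ that covers every pool and every symmetric convex constraint.

In *information-based complexity*, deterministic adaptivity gains at most a factor of two in error on symmetric convex sets. The proof runs the algorithm on the zero input [8], a device that we also use. Heinrich [9] showed with mixed norms that randomized adaptivity can help. Krieg, Novak and Ullrich [10] bound its gain in error when arbitrary linear functionals are observed exactly. Here the observations are noisy, the queries are restricted to a pool, and the gain is counted in labels. Our example for Theorem 2 follows the block constructions of [6, 9]. Theorem 3 uses pointers and codes, as do round hierarchies in property testing [11].

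In *stochastic optimization under drift*, the $\rho^{2/3}$ scaling of the risk is well known [12]. The new part of Theorem 4 is the dependence on the pool. Its proof builds on the ideas of Elfving [13] and Pinsker [14].

Section 2 defines the model and Section 3 gives the reduction. Section 4 states the guarantees, Section 5 works out two examples, and Section 6 concludes.

## 2 Problem Setting

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. For a distribution $\Gamma$ on $\mathbb R^d$, let $I_\Gamma=\mathbb E_\Gamma[xx^\top]$. A set is symmetric if it equals its negative.

Let $\Theta,\mathcal D\subset\mathbb R^d$ be known compact symmetric convex sets. The unknown trajectory belongs to
$$\mathcal K=\{(\theta_1,\dots,\theta_T):\ \theta_t\in\Theta,\ \theta_t-\theta_{t-1}\in\mathcal D\},\qquad \theta_0=0 .$$
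This set is also symmetric and convex. The *memory* $H$ is the least positive integer with $\Theta\subseteq H\mathcal D$, capped at $T$. Learning a fixed parameter is the case $T=1$, $\mathcal D=\Theta$.

At step $t$ the learner may query points of a known finite pool $\mathcal S_t$ that spans $\mathbb R^d$. Repeated queries return independent labels.

**Assumption 1.** The label of $x$ at step $t$ is $\mathcal N(x^\top\theta_t,1)$ (linear regression) or Bernoulli with log-odds $x^\top\theta_t$ (logistic regression). Moreover, $|x^\top\theta|\le B$ for all pool points $x$ and all $\theta\in\Theta$.

A *policy*, possibly randomized, requests $K_t$ labels one at a time at step $t$ and then outputs $\hat\theta_t$. It has *rate* $k$ if $\mathbb E_\theta K_t\le k$ for all $t$ and all $\theta\in\mathcal K$. Given seminorms $|\cdot|_t$, it has *accuracy* $\varepsilon$ if
$$\mathbb E_\theta|\hat\theta_t-\theta_t|_t^2\le\varepsilon\qquad\text{for all }t\text{ and all }\theta\in\mathcal K.\tag{2}$$
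Take $|u|_t^2=\frac12u^\top I_{U_t}u$, with $U_t$ uniform on $\mathcal S_t$. Then (2) is the mean tracking criterion of [1] for linear regression. For logistic regression with $\hat\theta_t\in\Theta$, the two agree up to constants depending on $B$.

A policy is *nonadaptive* if all its queries, for all steps, are drawn before any label is seen. Let $K_{\rm ad}(\varepsilon)$ and $K_{\rm na}(\varepsilon)$ be the infimal rates of general and of nonadaptive policies with accuracy $\varepsilon$. For $T=1$, let $K_R(\varepsilon)$ be the infimal rate of policies that query in at most $R$ batches.

Repeated queries let us treat both models in the same way.

**Lemma 1.** *There are constants $c,v$, depending only on $B$, and a procedure with the following properties. At any $x\in\mathcal S_t$, it requests a number of labels that is independent of their values and has mean at most $c$. It returns $Y$ with $\mathbb EY=x^\top\theta_t$ and $\mathbb E(Y-z)^2\le v$ for all $|z|\le B$.*

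We call $Y$ a *measurement*. A *sample of intensity* $\omega$ consists of an independent Poisson$(\omega_s(x))$ number of measurements at each point $x$ and step $s$. Such a sample is nonadaptive.

## 3 Algorithm

The algorithm starts from any policy $\mathscr A$ of rate $k>0$ and accuracy $\varepsilon$. It forms a rough pilot estimate of the trajectory and runs $\mathscr A$ on artificial labels generated from that estimate. The pilot is too noisy for a typical run to succeed. A run does succeed with probability $e^{-O(\gamma)}$, however, so a list of $e^{O(\gamma)}$ runs contains a good answer. These runs cost no labels. Pairwise tests then select an answer from the list.

For a fixed parameter, the pilot costs $O(kd/\gamma)$ labels and the tests cost $O(k\gamma)$. The two costs balance at $\gamma=\sqrt d$. In general we set
$$\gamma=\sqrt{D(1+\log H)},$$
with $D$ and the pilot designs $\Gamma_s$ given in Section 4.1. Let $w^\theta_s(x)$ be the expected number of times that $\mathscr A$ queries $x$ at step $s$ under the trajectory $\theta$.

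**Algorithm 1: Simulate and Select**

*Sampling.* Draw two independent pilot samples of intensity $W\Gamma_s$, where $W=v\gamma k$. Draw an independent test sample of intensity $16v\gamma\,w^0_s$.

*Estimation at step $t$.*

1. Let $n=\min(t,H)$. For each pilot sample, with measurements $(x_i,Y_i)$ at step $s$, compute
$$\tilde\theta_s=\frac1W I_{\Gamma_s}^{-1}\sum_i x_iY_i,\qquad \hat\psi_s=\frac{(s-t+n)_+}{n}\cdot\frac{\tilde\theta_s+\dots+\tilde\theta_t}{t-s+1}\quad(s\le t).$$
2. For $\lambda=1,2,4,\dots$, put $r_\lambda=4\lambda\sqrt\varepsilon$. At the first $\lambda$ with $5r_\lambda\ge\max_{u\in\Theta}|u|_t$, set $z_\lambda=0$. For every smaller $\lambda$, compute $z_\lambda$ by Steps 3 and 4.
3. For each pilot, run $\mathscr A$ independently $\lceil12\lambda e^{2\gamma}\rceil$ times through step $t$, on labels generated from $\hat\psi/(2\lambda)$. Multiply the outputs by $2\lambda$ to obtain candidates. A run that never ends gives no candidate.
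4. For each candidate $z$ let $C_z=\{\theta\in\mathcal K:|\theta_t-z|_t\le r_\lambda\}$, and discard $z$ if $C_z$ is empty. Whenever $|z-z'|_t>4r_\lambda$, test $C_z$ against $C_{z'}$ by Lemma 3. Let $z_\lambda$ be a candidate that loses no test, or $0$ if there is none.
5. Output $z_\lambda$ for the least $\lambda$ such that $|z_\lambda-z_{\lambda'}|_t\le10r_{\lambda'}$ for all $\lambda'>\lambda$.

Step 4 is a Le Cam–Birgé tournament [15], and Step 5 is Lepski's rule [16]. The scales $\lambda>1$ serve only to turn a bound in probability into a bound in mean square.

## 4 Theoretical Performance Guarantees

We first state the condition on the pools. Section 4.2 analyzes Algorithm 1, Section 4.3 gives the lower bounds, and Section 4.4 treats Euclidean drift. The proofs are in the Appendices.

### 4.1 Assumptions

**Assumption 2.** There are a matrix $G\succ0$ and distributions $\Gamma_t$ on $\mathcal S_t$ such that $I_{\Gamma_t}\succeq G$ for all $t$, and $x^\top G^{-1}x\le D$ for every point $x$ of every pool.

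For a fixed pool this is no restriction. By the Kiefer–Wolfowitz theorem [17], the design that maximizes $\det I_\Gamma$ satisfies $\max_xx^\top I_\Gamma^{-1}x=d$, so we may take $D=d$. For changing pools with $\|x\|\le1$ and $I_{U_t}\succeq mI$, we may take $D=1/m$. Taking traces shows that $D\ge d$ always.

### 4.2 Removing Adaptivity

For a fixed step $t$ and weights $\omega$, write
$$\|\delta\|_\omega^2=\sum_{s\le t}\sum_{x\in\mathcal S_s}\omega_s(x)(x^\top\delta_s)^2 .$$
Let $P_\theta$ be the law of the record of a policy through step $t$. The following change of measure is standard.

**Lemma 2.** *For $\theta\in\mathcal K$ and any $\theta'\in(\mathbb R^d)^T$, we have $\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac12\|\theta-\theta'\|^2_{w^\theta}$. If an event $E$ has $P_\theta(E)\ge3/4$, then:*

*(a) $P_{\theta'}(E)\ge\frac13\exp(-\|\theta-\theta'\|^2_{w^\theta})$;*

*(b) $P_{\theta'}(E)\le1/4$ implies $\|\theta-\theta'\|^2_{w^\theta}\ge1$.*

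The weights in Lemma 2 depend only on $\theta$. When $\theta'$ is a noisy estimate of $\theta$, they do not depend on the noise, however the policy behaves. This is why the simulation works.

The next lemma combines the closest-pair test for convex hypotheses [18] with Catoni's influence function [19].

**Lemma 3.** *Let $C,C'\subseteq\mathcal K$ be nonempty compact convex sets at distance $\Delta$ in $\|\cdot\|_\omega$. A sample of intensity $\omega$ admits a test between them whose error probability is at most $\exp(-\Delta^2/(8v))$ for every $\theta\in C\cup C'$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are an absolute constant $C_0$ and a constant $C_B$, depending only on $B$, such that for all $\varepsilon>0$,*
$$K_{\rm na}(C_0\varepsilon)\le C_B\sqrt{D(1+\log H)}\;K_{\rm ad}(\varepsilon).$$
*In particular, for a fixed parameter and any pool, $K_{\rm na}(C_0\varepsilon)\le C_B\sqrt d\,K_{\rm ad}(\varepsilon)$.*

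For linear regression with a fixed parameter, the bound on the signal can be dropped.

**Corollary 1.** *For linear regression with $T=1$ and any $B$,*
$$K_{\rm na}(C_0\varepsilon)\le C\big(\sqrt d\,K_{\rm ad}(\varepsilon)+d\big),$$
*where $C$ is an absolute constant.*

### 4.3 When Adaptivity Helps

Both theorems below concern linear regression with the pool $\{e_1,\dots,e_d\}$, $B=1$ and $|\cdot|_t=\|\cdot\|$. This loss is a fixed multiple of the excess risk. The restricted policy is allowed any constant factor $L$ in accuracy.

**Theorem 2.** *For every $L\ge1$ there is $C_L$ with the following property. For every square $d$ and all $1\le H\le T$, there are sets $\Theta,\mathcal D$ with memory $H$ and an $\varepsilon>0$ such that*
$$K_{\rm ad}(\varepsilon)\le\frac{C_L\sqrt d}{H},\qquad K_{\rm na}(L\varepsilon)\ge\frac d{2H}.$$

**Theorem 3.** *Let $T=1$. For every $L\ge1$ and $\alpha\in(0,1/2)$ there is $\beta>0$ with the following property. For arbitrarily large $d$, there are a symmetric convex $\Theta$ and an $\varepsilon>0$ such that*
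$$K_R(L\varepsilon)> d^{1/2-\alpha}K_{\rm ad}(\varepsilon)\qquad\text{for all }R\le d^\beta .$$

**Remark 1.** By Theorem 1, one round always comes within $O(\sqrt d)$ of full adaptivity. By Theorem 3, no subpolynomial number of rounds improves the exponent $1/2$ in the worst case.

### 4.4 Optimal Sampling under Euclidean Drift

Let the pool $\mathcal S$ be fixed and let $|u|_t=\|Au\|$ for a matrix $A$. Let $\mathcal D$ and $\Theta$ be the Euclidean balls of radii $\rho$ and $H\rho$, where $H\le T$ is a power of two. Define
$$\Psi(\sigma)=\Big(\min\Big\{\sum_{x\in\mathcal S}\|b_x\|:\ \Big\|A-\sum_{x\in\mathcal S}b_xx^\top\Big\|_{\rm op}\le\sigma\Big\}\Big)^2 .$$
By the Gauss–Markov theorem and the Cauchy–Schwarz inequality, $\Psi(0)=\inf_\Gamma\mathrm{Tr}(I_\Gamma^{-1}A^\top A)$. This is the optimal Fisher information ratio. For $\sigma>0$, a part of $A$ with operator norm $\sigma$ may be left to older labels. Set
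$$K^*(\varepsilon)=\max_{h\in\{1,2,4,\dots,H\}}\frac1{h\varepsilon}\,\Psi\Big(\frac{\sqrt\varepsilon}{h\rho}\Big),\qquad J=1+\log_2H .$$

**Theorem 4.** *Under Assumption 1,*
$$K_{\rm ad}(\varepsilon/10)\ge K^*(\varepsilon),\qquad K_{\rm na}(2J^2\varepsilon)\le C_BJ\,K^*(\varepsilon).$$
*The upper bound is attained by a linear function of the measurements. The sampling distribution mixes, over the $J$ values of $h$, the distributions proportional to the optimal $\|b_x\|$.*

**Remark 2.** Let $\Phi=\max_{\sigma\ge0}\sigma\Psi(\sigma)$, and suppose that a maximizer lies between $\sqrt{10\varepsilon}/(H\rho)$ and $\sqrt{10\varepsilon}/\rho$. Substituting $\sigma=\sqrt\varepsilon/(h\rho)$ in $K^*$ and using that $\Psi$ is nonincreasing gives
$$\frac{\rho\,\Phi}{64\,\varepsilon^{3/2}}\le K_{\rm ad}(\varepsilon)\le K_{\rm na}(\varepsilon)\le 3C_BJ^4\,\frac{\rho\,\Phi}{\varepsilon^{3/2}} .\tag{3}$$
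The upper bound holds without the condition on the maximizer. Up to logarithms, the optimal rate is thus proportional to $\rho$, and the pool enters through the single number $\Phi$.

## 5 Examples

### 5.1 Sampling by the Fisher Information Ratio

Take the pool $\{e_1,d^{-2}e_2,\dots,d^{-2}e_d\}$ and $A=I_U^{1/2}$. The Fisher information ratio is $\sum_i1/(d\Gamma_i)$, so the algorithm of [1] samples uniformly in linear regression.

We have $\Psi\le d$ everywhere, $\Psi(\sigma)\le1/d$ for $\sigma\ge d^{-5/2}$, and $\Psi(\sigma)=0$ for $\sigma\ge d^{-1/2}$. Hence $\Phi\le d^{-3/2}$.

For queries drawn independently from $U$, inequality (6) in Appendix F needs only $\mathbb E_U\|Zx\|^2\le1$. The choice $Z=\sqrt d\,e_1e_1^\top$ replaces $\Psi(\sigma)$ in the lower bound by $(1-\sigma\sqrt d)_+^2$. At $\sigma=1/(3\sqrt d)$, this replaces $\Phi$ by $\frac4{27}d^{-1/2}$. Suppose that this $\sigma$ lies in the range of Remark 2. Then uniform sampling needs $\Omega(d/J^4)$ times the optimal rate, whatever estimator it is paired with.

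### 5.2 The Role of Symmetry

Theorem 1 fails for convex sets that are not symmetric. Let $T=1$, $d=2m$ and
$$\Theta=\Big\{(u,z):\ \textstyle\sum_ju_j\le1,\ |z_j|\le u_j\Big\}.$$
The pool measures each $u_j$ with gain $1$ and each $z_j$ with a small gain $a$. The loss is the squared Euclidean error in $z$.

An adaptive policy first estimates $u$ to within $\eta$ in every coordinate, at a cost independent of $a$. It then measures only the $O(1/\eta)$ coordinates $z_j$ with $\hat u_j>2\eta$. This gives accuracy $O(\eta)$ with $O_\eta(a^{-2})$ labels as $a\to0$. A nonadaptive policy of small constant accuracy must distinguish $(e_j,e_j)$ from $(e_j,-e_j)$ for every $j$. By Lemma 2(b) this takes $\Omega(ma^{-2})$ labels, so the saving is of order $d$.

## 6 Conclusions

Under symmetric convex constraints, the largest saving from adaptive querying is of order $\sqrt d$, and realizing it can take polynomially many rounds. Under Euclidean drift, a fixed sampling distribution is nearly optimal, provided it is chosen with the drift in mind.

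Some questions remain. We do not know whether the factor $\sqrt{\log H}$ is needed, or whether $D$ can be replaced by $d$ for arbitrary changing pools. The drift set is assumed known. Algorithm 1 uses $e^{O(\gamma)}$ simulations, so Theorem 1 is a statement about labels and not about running time.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** For linear regression, return one label. For logistic regression we truncate a series at random, as in [20]. Let $p$ be the probability of the label $1$, and let $q=(1+e^{-B})^{-1/2}$. Then $\max(p,1-p)\le q^2$.

Draw $N$ with $\Pr(N\ge j)=q^{j-1}$, request labels $y_1,\dots,y_N$, and return
$$Y=\sum_{j=1}^N\frac{\mathbf 1\{y_1=\dots=y_j=1\}-\mathbf 1\{y_1=\dots=y_j=0\}}{j\,q^{j-1}} .$$
The $j$th term, taken as zero when $N<j$, has second moment at most $2q^{j+1}$. The series therefore converges in $L^2$, with a bound that depends only on $B$. Its mean is
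$$\sum_{j\ge1}\frac{p^j-(1-p)^j}{j}=\log\frac p{1-p}.$$
Finally, $\mathbb EN=1/(1-q)$. ∎

**Proof of Lemma 2.** In both models, the divergence between the label distributions at $z$ and $z'$ is at most $(z-z')^2/2$, for all real $z,z'$. Apply the chain rule to the first $n$ queries and let $n\to\infty$. This gives the first claim.

By data processing, the binary divergence between $P_\theta(E)$ and $P_{\theta'}(E)$ obeys the same bound. That divergence is at least $\frac34\log(1/P_{\theta'}(E))-\log2$, which gives (a). In case (b) it is at least $\frac12\log3>\frac12$. ∎

**Proof of Lemma 3.** Let $a\in C$ and $a'\in C'$ be a closest pair. Put $u=a'-a$ and $\bar a=(a+a')/2$. By convexity, $\langle u,\theta-\bar a\rangle_\omega$ is at most $-\Delta^2/2$ on $C$ and at least $\Delta^2/2$ on $C'$.

For a measurement $Y$ at point $x$ and step $s\le t$, let
$$Z=\frac{(x^\top u_s)(Y-x^\top\bar a_s)}{2v}.$$
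Let $\Pi_\pm$ be the product of the positive factors $1\pm Z+Z^2/2$ over all measurements. For $\theta\in C$, the Poisson generating function gives
$$\mathbb E\Pi_+=\exp\Big(\sum_{s,x}\omega_s(x)\,\mathbb E[Z+Z^2/2]\Big)\le\exp\Big(-\frac{\Delta^2}{4v}+\frac{\Delta^2}{8v}\Big).$$
The same bound holds for $\mathbb E\Pi_-$ when $\theta\in C'$.

Choose $C'$ if $\Pi_+\ge1$, and $C$ otherwise. Since $\Pi_+\Pi_-=\prod(1+Z^4/4)\ge1$, choosing $C$ implies $\Pi_-\ge1$. Markov's inequality bounds both errors. ∎

## B Proof of Theorem 1

Algorithm 1 is nonadaptive and has rate at most $18cv\gamma k$. It remains to bound its risk. Fix $\theta\in\mathcal K$ and $t$, and write $|\cdot|$ for $|\cdot|_t$.

**A smoothed trajectory.** Let
$$\mu_s=\frac{\theta_s+\dots+\theta_t}{t-s+1},\qquad \psi_s=\frac{(s-t+n)_+}n\,\mu_s\quad(s\le t),$$
and let $\psi_s=\theta_t$ for $s>t$. Then $\psi_t=\theta_t$ and $\psi_s\in\Theta$.

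With $\ell=t-s+1$, we have $\mu_s-\theta_{s-1}\in\frac{\ell+1}2\mathcal D$. Hence
$$\mu_s-\mu_{s-1}=\frac{\mu_s-\theta_{s-1}}{\ell+1}\in\tfrac12\mathcal D.$$
Also $\mu_s\in n\mathcal D$. This follows from $\theta_0=0$ if $n=t$, and from $\Theta\subseteq H\mathcal D$ otherwise. For $t-n<s\le t$ we obtain
$$\psi_s-\psi_{s-1}=\frac{\mu_s}n+\frac{s-1-t+n}n(\mu_s-\mu_{s-1})\in\tfrac32\mathcal D .$$
All other increments vanish. Therefore $\phi=\psi/(2\lambda)$ belongs to $\mathcal K$ for every $\lambda\ge1$.

**The list contains a good candidate.** The estimates $\tilde\theta_s$ are independent and unbiased, with covariance at most $(v/W)G^{-1}$. So for every pool point $x$,
$$\mathbb E\big(x^\top(\hat\psi_s-\psi_s)\big)^2\le\frac{vD}{W(t-s+1)},$$
and $\hat\psi_s=\psi_s=0$ for $s\le t-n$. The weights $w^\phi$ are deterministic and satisfy $\sum_xw_s^\phi(x)\le k$. With $\hat\phi=\hat\psi/(2\lambda)$, it follows that
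$$\mathbb E\|\hat\phi-\phi\|^2_{w^\phi}\le\frac{kvD(1+\log H)}{4\lambda^2W}=\frac\gamma{4\lambda^2}.\tag{4}$$
By Markov's inequality, at least one of the two pilots has $\|\hat\phi-\phi\|^2_{w^\phi}\le2\gamma$, except with probability $1/(64\lambda^4)$.

Under $\phi$, the output of $\mathscr A$ is within $2\sqrt\varepsilon$ of $\theta_t/(2\lambda)$ with probability at least $3/4$. By Lemma 2(a), each run on such a pilot has this property with probability at least $e^{-2\gamma}/3$. Except with a further probability $e^{-4\lambda}$, some candidate $z^*$ thus satisfies $|z^*-\theta_t|\le r_\lambda$. Equivalently, $\theta\in C_{z^*}$.

**The tests are reliable.** Let $\delta\in\mathcal K$ have $|\delta_t|>4\sqrt\varepsilon$. The event that the output of $\mathscr A$ has seminorm at most $2\sqrt\varepsilon$ has probability at least $3/4$ under $0$ and at most $1/4$ under $\delta$. Lemma 2(b) gives
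$$\|\delta\|_{w^0}^2\ge1.\tag{5}$$

Now let $|z-z'|>4r_\lambda$, and take $a\in C_z$ and $a'\in C_{z'}$. By symmetry and convexity, $\delta=(a-a')/(2\lambda)$ lies in $\mathcal K$. It satisfies $|\delta_t|>r_\lambda/\lambda=4\sqrt\varepsilon$, so (5) yields $\|a-a'\|^2_{w^0}\ge4\lambda^2$.

The test sample has intensity $16v\gamma w^0$ and is independent of the candidates. By Lemma 3, $z^*$ loses a given test with probability at most $e^{-8\gamma\lambda^2}$. There are at most $26\lambda e^{2\gamma}$ candidates. If $z^*$ loses no test, then every unbeaten candidate is within $4r_\lambda$ of it. Since $\gamma\ge1$,
$$\Pr(|z_\lambda-\theta_t|>5r_\lambda)\le\frac1{64\lambda^4}+e^{-4\lambda}+26\lambda e^{-6\lambda^2}\le\lambda^{-4}.$$

**Combining the scales.** Let $\lambda^*$ be the least scale such that $|z_\lambda-\theta_t|\le5r_\lambda$ for all $\lambda\ge\lambda^*$. It exists because the last scale is always accurate. It passes the rule in Step 5, so the selected scale is at most $\lambda^*$, and the output is within $15r_{\lambda^*}$ of $\theta_t$.

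For $j\ge1$, the event $\lambda^*=2^j$ requires a failure at scale $2^{j-1}$. Hence
$$\mathbb E|\hat\theta_t-\theta_t|^2\le3600\,\varepsilon\Big(1+\sum_{j\ge1}4^j16^{1-j}\Big)=:C_0\varepsilon .$$
Letting $k$ decrease to $K_{\rm ad}(\varepsilon)$ completes the proof. ∎

## C Proof of Corollary 1

We use the following result of [21]. For positive semidefinite $n\times n$ matrices $M_i$ with sum $M$, there are weights $y_i\ge0$, only $O(n)$ of them nonzero, such that $M\preceq\sum_iy_iM_i\preceq2M$.

Apply it to the matrices $\omega(x)\,\mathrm{diag}(xx^\top,1)$, and round each $y_x\omega(x)$ up to an integer. This gives a deterministic design with at most $2\sum_x\omega(x)+O(d)$ queries whose information matrix dominates $\sum_x\omega(x)xx^\top$. Replace the three samples of Algorithm 1 by such designs, with $v=1$.

Appendix B uses $B$ only through the pilot covariance and Lemma 3. For the pilot, use least squares, which is unbiased with covariance at most $G^{-1}/W$. For the tests, take a closest pair in the seminorm of the new design, at distance $\Delta'\ge\Delta$, and use the sign of $\sum_i(x_i^\top u)(y_i-x_i^\top\bar a)$. This statistic is Gaussian with variance $\Delta'^2$. Its mean has the correct sign and magnitude at least $\Delta'^2/2$, so the error probability is at most $e^{-\Delta^2/8}$. The rest of the proof is unchanged. ∎

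## D Proof of Theorem 2

Let $d=m^2$, and split the coordinates into $m$ blocks of size $m$. For $u\in\mathbb R^d$, let $a_j(u)$ be the largest absolute entry of block $j$. Set
$$\Theta=\Big\{u:\sum_ja_j(u)\le1\Big\},\qquad\mathcal D=\Theta/H,\qquad\eta=\frac1{41L},\qquad\varepsilon=20\eta m .$$

**Nonadaptive policies.** Suppose the rate is below $d/(2H)$. Then some block receives fewer than $m/2$ queries in expectation during the first $H$ steps. Let $g$ have independent uniform signs on that block and vanish elsewhere, and take $\theta_s=\min(s/H,1)g$. At step $H$, each unqueried coordinate of the block contributes at least $1$ to the average risk. The risk is therefore at least $m/2>L\varepsilon$.

**An adaptive routine for a fixed $u\in\Theta$.** A *trial* picks a uniform coordinate of a block and averages $\lceil2/\eta^3\rceil$ fresh labels there. It succeeds if the average exceeds $2\eta$ in absolute value. By Chebyshev's inequality, the average errs by more than $\eta$ with probability at most $\eta/2$.

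Call a block *light* if $a_j\le\eta$, and *rich* if at least $4\eta m$ of its entries exceed $3\eta$ in absolute value. A trial succeeds with probability at most $\eta/2$ in a light block, and at least $2\eta$ in a rich block.

Choose $i_0$ with $\sum_{i\ge i_0}e^{-2i\eta^2}\le\eta$. Run up to $m$ trials in each block. Drop the block at the first $i\ge i_0$ at which fewer than $\eta i$ trials have succeeded. By Hoeffding's inequality, a rich block is dropped with probability at most $\eta$, and a light block survives trial $i\ge i_0$ with probability at most $e^{-i\eta^2/2}$.

At most $1/\eta$ blocks are not light. So the expected number of trials is $O_\eta(m)$, and the expected number of retained blocks is at most some $b=O_\eta(1)$. Estimate each retained coordinate from $\lceil b/\eta\rceil$ fresh labels, and estimate the others by zero. The expected cost is $O_\eta(m)$.

The noise contributes at most $\eta m$ to the risk, and so do the dropped rich blocks. A block that is not rich has squared norm at most $4\eta ma_j^2+3\eta ma_j$. These bounds sum to at most $7\eta m$, so the risk is at most $9\eta m$.

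**Tracking.** Run the routine once every $\lceil\eta H\rceil$ steps, starting at a uniformly random phase. Hold the estimate between runs, and output $0$ before the first. The rate is $O_\eta(m/H)$. The parameter moves by an element of $\eta\Theta$ while an estimate is held, so the risk is at most $2(9\eta m+\eta^2m)\le\varepsilon$. ∎

## E Proof of Theorem 3

Fix an integer $p>1/\alpha$, and let $\eta=1/(560L)$. Let $q$ be a large power of two and $m=q^p$. Implicit constants depend only on $p$ and $\eta$.

**Construction.** Identify the torus $V=\mathbb Z_q^p$, by any bijection, with the field $\mathbb F$ of size $m$. Split the coordinates into *cells* $(v,a)\in V\times\mathbb F$, each of width $b=1+2p\log_2m$. Thus $d=m^2b$.

Let $\ell=\lfloor\eta^2m/(pq)\rfloor$. For each polynomial $f$ over $\mathbb F$ of degree less than $\ell$, define a vector $c_f$ supported on the cells $(v,f(v))$. In each such cell the first entry is $1$. The other entries spell out, in $\pm1$ bits, the values of $f$ at the $2p$ neighbors of $v$.

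We have $\|c_f\|^2=mb$, and distinct polynomials share fewer than $\ell$ cells. Set
$$\Theta=\Big\{\sum_f\mu_fc_f:\ \sum_f|\mu_f|\le1\Big\},\qquad\varepsilon=14\eta mb .$$

**An adaptive policy.** To *read* a cell, average $O(\log d)$ labels at each of its coordinates and clip the averages to $[-1,1]$. No cell is read twice. With a suitable constant, all $d$ potential readings are within $\eta/8$ of the truth, except with probability $d^{-2}$.

Pick $v_0\in V$ uniformly and read all cells $(v_0,a)$. Call a cell *active* if it has been read and its first reading is at least $\eta/2$ in absolute value. For each active cell, multiply the other readings by the sign of the first, decode their signs as pointers, and read the $2p$ cells indicated. When no new cell is indicated, output the readings on the active cells and zero elsewhere.

Suppose all readings are accurate. The absolute values of the first entries of the cells at one vertex sum to at most $1$, so each vertex has at most $3/\eta$ active cells. Hence $O(m)$ cells are read, and the squared error on the active cells is at most $\eta mb$. The exceptional event adds $o(1)$ to the cost and to the risk. The rate is thus $O(m\log^2m)$.

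Write $\theta=\sum_f\mu_fc_f$, and call $f$ *heavy* if $|\mu_f|\ge\eta$. The sum of the other terms has squared norm at most $\eta mb+\ell b\le2\eta mb$.

For a heavy $f$, call $v$ *bad* if
$$\sum_{f'\ne f:\ f'(v)=f(v)}|\mu_{f'}|>\eta/4 .$$
Summing over $v$ shows that at most $4\ell/\eta$ vertices are bad. If $v$ is not bad and the cell $(v,f(v))$ is read, then its readings are within $3\eta/8$ of the entries of $\mu_fc_f$. The cell is then active and its pointers are decoded correctly. So $(v,f(v))$ is active whenever some path from $v_0$ to $v$ avoids the bad vertices.

For each $u\in V$, fix a path from $0$ to $u$ with at most $pq$ vertices, and translate it by $v_0$. Every vertex of the translated path is uniform. The path therefore meets a bad vertex with probability at most $4pq\ell/(\eta m)\le4\eta$. So the part of $c_f$ outside the active cells has expected squared norm at most $4\eta mb$. By convexity, the same bound holds for the sum of the heavy terms. The risk is at most
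$$\eta mb+2(2+4)\eta mb+o(1)\le\varepsilon .$$

**Policies with $R$ rounds.** Put
$$\Lambda=(2R+1)^p,\qquad s=\lfloor\ell/(4\Lambda)\rfloor,\qquad n=\lfloor sm/30\rfloor,$$
and assume $s\ge1$. Suppose that a policy has accuracy $L\varepsilon=mb/40$ and rate at most $n/10$.

Take $\theta=c_f$ with $f$ uniform. Distinct vectors $c_f$ are at squared distance at least $mb$. By Markov's inequality, with probability at least $0.8$ the policy uses at most $n$ labels and the $c_f$ nearest to its output is the true one. Fix its randomness and the noise sequence so that this still holds, and stop it after $n$ labels. Its run is now determined by the contents of the cells that it queries. List these cells in order of first query.

Let $V_0=\emptyset$. A *discovery* in round $i$ is a newly listed cell $(v,f(v))$ with $v\notin V_{i-1}$. Let $V_i$ consist of $V_{i-1}$, the vertices discovered in round $i$, and all neighbors of both.

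The run through round $i$ is determined by the positions of the discoveries in the list and the values of $f$ on $V_i$. Indeed, these values determine every cell at a vertex of $V_{i-1}$ and every discovery, and all other newly listed cells are zero. After $j$ discoveries, $|V_i|\le j\Lambda$.

We first bound the probability of many discoveries. Fix a set $I$ of $s$ positions in the list. Replay the run on the supposition that the discoveries occur exactly at $I$, looking up $f$ only at the supposed discoveries and on the sets $V_i$. At each supposed discovery $(v,a)$, check that $v$ has not been looked up before and that $f(v)=a$. Stop when a check fails or when all $s$ have passed.

The replay looks up at most $s\Lambda\le\ell$ values of $f$, so these values are independent and uniform. All checks therefore pass with probability at most $m^{-s}$. They do all pass when $I$ marks the first $s$ true discoveries. Hence
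$$\Pr(\text{at least }s\text{ discoveries})\le\binom nsm^{-s}\le\Big(\frac{en}{sm}\Big)^s\le0.1 .$$

The number of possible runs with fewer than $s$ discoveries is at most $(n+1)^sm^{s\Lambda}\le m^{3\ell/4}$. Each identifies at most one of the $m^\ell$ polynomials. The success probability is thus at most $0.1+m^{-\ell/4}<0.8$, a contradiction.

We conclude that $K_R(L\varepsilon)\ge n/10$. This exceeds the rate of the adaptive policy by a factor
$$\Omega\Big(\frac{m^{1-1/p}}{(2R+1)^p\log^2m}\Big).$$
Take $\beta=\alpha/(4p)$ and recall that $d=\Theta(m^2\log m)$. For large $q$ and all $R\le d^\beta$, we have $s\ge1$, and the factor exceeds $d^{1/2-\alpha}$. ∎

## F Proof of Theorem 4

**Lower bound.** The least value of $\sum_x\|b_x\|$ subject to $\sum_xb_xx^\top=M$ is a norm of $M$. Its dual unit ball is $\{Z:\max_x\|Zx\|\le1\}$. The minimax theorem therefore gives
$$\sqrt{\Psi(\sigma)}=\max\{\langle A,Z\rangle-\sigma\|Z\|_*:\ \|Zx\|\le1\text{ for all }x\in\mathcal S\}.$$

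Take a policy of rate $k$ and accuracy $\varepsilon'$, a window $h\le H$, and a feasible $Z\neq0$. Let $Z=\sum_iz_iu_iv_i^\top$ be a singular value decomposition with $z_i>0$, and put $a_i=h\rho\sqrt{z_i/\|Z\|_*}$. Draw independent $\xi_i$ with densities $a_i^{-1}\cos^2(\pi\xi_i/(2a_i))$ on $[-a_i,a_i]$. The vector $g=\sum_i\xi_iv_i$ has norm at most $h\rho$, so $\theta_s=\min(s/h,1)g$ defines a trajectory in $\mathcal K$.

We use a Hellinger form of the van Trees argument [22]. Let $Q$ be the joint law of $\xi$ and the record through step $h$. Define
$$F_i=u_i^\top A(\hat\theta_h-g),\qquad m_i=\mathbb E_Q\sum(x^\top v_i)^2,$$
where the sum runs over all queries through step $h$. Then $\sum_i\mathbb E_QF_i^2\le\varepsilon'$. Since $\|Zx\|\le1$, we also have $\sum_iz_i^2m_i\le hk$.

Let $Q'$ be the law obtained from $Q$ by subtracting $\tau>0$ from $\xi_i$ and leaving the record unchanged. Then $\mathbb E_{Q'}F_i-\mathbb E_QF_i=\tau u_i^\top Av_i$. The Cauchy–Schwarz inequality gives
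$$\tau|u_i^\top Av_i|\le\big\|\sqrt{Q'}-\sqrt Q\big\|_{L^2}\Big(\sqrt{\mathbb E_{Q'}F_i^2}+\sqrt{\mathbb E_QF_i^2}\Big).$$

We bound the first factor by changing the prior and the conditional law of the record in turn. The shift moves the square root of the prior density by at most $\tau\pi/(2a_i)$ in $L^2$. The change of the conditional law contributes at most $\tau\sqrt{m_i/2}$, by Lemma 2 and the inequality $\|\sqrt P-\sqrt{P'}\|_{L^2}^2\le\mathrm{KL}(P\|P')$. Letting $\tau\to0$,
$$|u_i^\top Av_i|\le\sqrt{\mathbb E_QF_i^2}\,\big(\pi/a_i+\sqrt{2m_i}\big).$$
Multiply by $z_i$, sum over $i$, and apply the Cauchy–Schwarz inequality again:
$$\langle A,Z\rangle\le\sqrt{\varepsilon'}\Big(\frac{\pi\|Z\|_*}{h\rho}+\sqrt{2hk}\Big).\tag{6}$$
Maximizing over $Z$ gives $2hk\varepsilon'\ge\Psi(\pi\sqrt{\varepsilon'}/(h\rho))$. With $\varepsilon'=\varepsilon/10$ and $\pi^2<10$, this implies $k\ge K^*(\varepsilon)$.

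**Upper bound.** For $0\le j<J$, let $(b_{j,x})$ be optimal for $\Psi(\sigma_j)$, where $\sigma_j=\sqrt\varepsilon/(2^j\rho)$. Put $A_j=\sum_xb_{j,x}x^\top$. At every step, sample with intensity
$$\omega(x)=vK^*(\varepsilon)\sum_j\frac{\|b_{j,x}\|}{\sqrt{\Psi(\sigma_j)}},$$
omitting terms with $\Psi(\sigma_j)=0$. The rate is at most $cvJK^*(\varepsilon)$.

For $\omega(x)>0$, let $\bar Y_{s,x}$ be the sum of the measurements at point $x$ and step $s$, divided by $\omega(x)$. The vectors $\sum_xb_{j,x}\bar Y_{s,x}$ are independent across $s$ and unbiased for $A_j\theta_s$. Each has total variance at most
$$v\sum_x\frac{\|b_{j,x}\|^2}{\omega(x)}\le\frac{\Psi(\sigma_j)}{K^*(\varepsilon)}\le2^j\varepsilon.$$
If $\Psi(\sigma_j)=0$, then $A_j=0$ and the variance is zero.

Set $\theta_s=0$ for $s\le0$, and let $\mu_j$ be the mean of $\theta_t,\dots,\theta_{t-2^j+1}$. Then $\theta_t=\sum_j\delta_j$, where $\delta_j=\mu_j-\mu_{j+1}$ for $j<J-1$ and $\delta_{J-1}=\mu_{J-1}$. Each $\delta_j$ has norm at most $2^j\rho$. It is a linear combination of the $\theta_s$ whose squared coefficients sum to at most $2^{-j}$.

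Estimate $A\delta_j$ by the same combination of the estimates of $A_j\theta_s$. The bias is at most $\sigma_j2^j\rho=\sqrt\varepsilon$, and the variance is at most $\varepsilon$. The sum of these $J$ estimates has mean squared error at most $2J^2\varepsilon$ for $A\theta_t$. Projecting it onto the range of $A$ defines $A\hat\theta_t$ and does not increase the error. ∎
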